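\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}

\title{A Convex Energy That Makes Red Light Green Light\\
a Coordinate Descent on Every Irreducible Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On reversible chains, the Red Light Green Light (RLGL) algorithm is coordinate descent on the Dirichlet energy. We extend this energy to an explicit convex function on every finite irreducible chain, in such a way that no RLGL update increases it and updates of loopless independent sets minimize it exactly over the updated coordinates. If every transition is possible in both directions, a coordinate that holds a fraction $\beta$ of the squared rescaled residual removes a fraction of order at least $(\beta\gamma)^K$ of the energy, where $\gamma$ is the singular-value gap. The exponent $K$ and the implied constant depend only on the sector constant and the edge asymmetry. When both are at most a small $\delta$, the best possible exponent is $1+\Theta(\delta)$.
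\end{abstract}

\tableofcontents

\section{Introduction}

The stationary distribution $\pi$ of a large Markov chain with transition matrix $P$ is usually computed iteratively. The RLGL algorithm \cite{RLGL} keeps a vector $x_t$ and its residual $r_t=x_t(P-I)$. At each step a schedule selects a block of coordinates, and the residual on this block is added to $x_t$.

Avrachenkov, Gregoris and Litvak \cite{AGL} showed that on a reversible chain RLGL is coordinate descent on the Dirichlet energy. This gives a robust theory: no update does harm, and every update of a coordinate with a large residual makes definite progress. For an irreversible chain they use the energy of the symmetrized chain and treat the antisymmetric part as a perturbation. An update may then increase the energy. They obtain convergence for \emph{nearly reversible} chains, whose irreversibility relative to the Poincar\'e constant is $O(1/n)$, where $n$ is the number of states. They also ask for weaker conditions that allow an energy interpretation.

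We keep the chain arbitrary and ask about the energy instead.
\begin{quote}
\emph{Does the Dirichlet energy have an extension to irreversible chains, other than the symmetrized one, on which RLGL is still exact coordinate descent?}
\end{quote}
No quadratic form can serve (Proposition~\ref{prop:noquad}). The answer is nevertheless yes, and the extension is
\begin{equation}\label{eq:intro}
\int_0^\infty \min\Big\{\sum_i\big|\big(z(P-I)\big)_i\big| \;:\; |z_i-x_i|\le\lambda\pi_i\ \text{ for all } i\Big\}\,d\lambda .
\end{equation}
The integrand is the amount of residual that cannot be removed by changing $x$ by at most $\lambda\pi$.

Several lines of earlier work avoid reversibility. Convergence of RLGL under certain schedules is proved in \cite{RLGL} by coupling and $\ell_1$ estimates. Frommer and Szyld \cite{FS} give $\ell_1$ rates for greedy and random relaxation of nonsingular $H$-matrices; their contraction assumption fails for the singular matrix $I-P$. Irreversible versions of the Dirichlet principle are given by Doyle and Steiner \cite{DS} and by Gaudilli\`ere and Landim \cite{GL}. These are minimax formulas, or minimizations over a function and a flow. The optimal function in \cite{GL} is the average of the forward and backward potentials, so it is not the function that an RLGL update produces.

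\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Variational formulation for all irreducible chains.} The function \eqref{eq:intro} is convex and equals the Dirichlet energy when $P$ is reversible. No RLGL update increases it, and an update of a loopless independent set minimizes it over that set (Theorem~\ref{thm:energy}). It is Legendre dual to the energy of the time-reversed chain, and it obeys an inequality of Polyak--\L ojasiewicz type in terms of the singular-value gap $\gamma$ (Theorem~\ref{thm:dual}).

\item \textbf{Exponential convergence without a smallness condition.} Suppose that $P_{ij}>0$ implies $P_{ji}>0$. Then each $\beta$-good step (Definition~\ref{def:good}) removes at least a fraction
\[
\frac{\beta\gamma}{4K}\Big(\frac{\beta\gamma}{128}\Big)^{K-1},
\qquad K=\exp\frac{4(\eta+2a)}{1-a},
\]
of the energy, whatever the other steps are (Theorem~\ref{thm:descent}). Here $\eta$ is the sector constant and $a<1$ is the edge asymmetry. This covers the Gauss--Southwell--Dirichlet heuristics of \cite{AGL}, including the local ones. The proof compares the hitting probabilities of a chain and of its reversal (Theorem~\ref{thm:flux}).

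\item \textbf{Sharpness.} On chains with $\eta,a\le\delta$, for small $\delta$, the exponent cannot be lowered below $1+c\delta$ (Proposition~\ref{prop:sharp}). Neither $\eta$ nor $a$ alone gives a polynomial bound (Proposition~\ref{prop:both}).
\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:energy} constructs the energy, and Section~\ref{sec:rate} bounds its decrease in one step. Section~\ref{sec:examples} treats particular heuristics and states the lower bounds, which are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

Throughout, $P$ is an irreducible stochastic matrix on $[n]$, $n\ge2$, and self-loops are allowed. We put $Q_{ij}=\pi_iP_{ij}$, and $P^*_{ij}=Q_{ji}/\pi_i$ is the time reversal. Measures are row vectors and functions are column vectors. For functions, $\ip fg=\sum_i\pi_if_ig_i$, and the norms $\|\cdot\|_p$, the mean $\bar f$ and the variance are taken with respect to $\pi$. We write $\1_B$ for the indicator of $B$ and $I_B$ for multiplication by it. The operators
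\[
L=I-P^*,\qquad L^*=I-P
\]
are adjoint. Each has the constants as its kernel and the functions of mean zero as its range.

\subsection{RLGL algorithm}

The update of a block $B_t\subseteq[n]$ is $x_{t+1}=x_t+r_tI_{B_t}$. We work with the density $f_i=x_i/\pi_i$. Then $r_i=-\pi_i(Lf)_i$, and the update reads
\[
f_{t+1}=T_{B_t}f_t,\qquad T_B=I-I_BL .
\]
The rescaled residual is $\tilde r_i=r_i/\sqrt{\pi_i}$, and its Euclidean norm is $|\tilde r|=\|Lf\|_2$.

The matrix $T_B$ is stochastic. Also $LT_B=(I_{B^c}+P^*I_B)L$, and $P^*$ contracts $\|\cdot\|_1$. Hence
\begin{equation}\label{eq:two}
\|T_Bf\|_\infty\le\|f\|_\infty,\qquad \|LT_Bf\|_1\le\|Lf\|_1 .
\end{equation}
The second inequality is the monotonicity of the total absolute cash in \cite{RLGL}.

If $B\ne[n]$, then $T_B^kf$ converges to the unique $g$ with $g=f$ off $B$ and $Lg=0$ on $B$. We call this limit \emph{relaxing} $B$. It moves the residual on $B$ to the place where the chain first leaves $B$.

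\begin{defn}\label{def:good}
A block is \emph{independent} if $P_{ij}=0$ for all distinct $i,j$ in it. A step is \emph{$\beta$-good} if its block is independent and contains a state $i$ with $\tilde r_i^2\ge\beta|\tilde r|^2$.
\end{defn}

\subsection{Dirichlet energy and measures of irreversibility}

The Dirichlet energy, the Poincar\'e constant and the singular-value gap of Chatterjee \cite{Cha} are
\[
\En(f)=\tfrac12\ip f{Lf}=\tfrac14\sum_{i,j}Q_{ij}(f_i-f_j)^2,\qquad
\mu=\min_f\frac{2\En(f)}{\Var f},\qquad
\gamma=\min_f\frac{\|Lf\|_2}{\sqrt{\Var f}},
\]
with minima over nonconstant $f$. They are the same for $P$ and $P^*$. We have $\mu\le\gamma\le2$, the first inequality by Cauchy--Schwarz, and $\gamma=\mu$ for reversible chains.

Let $A=\frac12(P-P^*)$, $W=\frac12(Q+Q^\top)$ and $N=\frac12(Q-Q^\top)$. Then $\ip f{Ag}=\sum N_{ij}f_ig_j$, and $N$ has zero row and column sums.

\begin{defn}
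The \emph{sector constant} $\eta$ and the \emph{edge asymmetry} $a$ are the smallest numbers such that, for all $f,g$ and all $i,j$,
\[
|\ip f{Ag}|\le2\eta\sqrt{\En(f)\En(g)},\qquad |N_{ij}|\le aW_{ij}.
\]
\end{defn}

Both vanish exactly for reversible chains, and $a<1$ if and only if every transition is possible in both directions. Cauchy--Schwarz applied to $\sum N_{ij}(f_i-\bar f)(g_j-g_i)$ gives $\eta\le a\sqrt{2/\mu}$.

For comparison, a chain is nearly reversible in the sense of \cite{AGL} if every row of $(N_{ij}/\sqrt{\pi_i\pi_j})$ has Euclidean norm less than $\mu/(2n+\sqrt n)$. Bounding the operator norm by the Frobenius norm, we see that this forces $\eta<1/(2\sqrt n)$.

\subsection{Potentials and capacities}

A \emph{condenser} is a pair $(X,Y)$ of disjoint nonempty sets of states. Its capacity is
\[
\cp(X,Y)=\sum_{i\in X}\pi_i\,\mathbb P_i(\text{the chain reaches $Y$ before it returns to $X$}).
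\]
Its \emph{potential} $\psi$ equals $1$ on $X$ and $-1$ on $Y$, and satisfies $L\psi=0$ elsewhere. We define $\psi^*$ in the same way from $L^*$. By the maximum principle $|\psi|,|\psi^*|\le1$. So $L\psi$ and $L^*\psi^*$ are nonnegative on $X$ and nonpositive on $Y$, and
\begin{equation}\label{eq:cap}
\|L\psi\|_1=\ip{\psi^*}{L\psi}=\ip{L^*\psi^*}{\psi}=\|L^*\psi^*\|_1=4\cp(X,Y).
\end{equation}
This recovers the known fact that capacity is unchanged when we exchange $X$ and $Y$, or $P$ and $P^*$ \cite{GL}.

\section{Coordinate Descent for Irreversible Chains}\label{sec:energy}

\subsection{An energy that is not quadratic}

We first explain why we must leave the class of quadratic forms.

\begin{prop}\label{prop:noquad}
Suppose that a nonzero positive semidefinite quadratic form vanishes on the constants and is not increased by any single-coordinate update. Then $P$ is reversible.
\end{prop}

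\begin{proof}
Write the form as $\Phi(f)=\ip f{Mf}$ with $M$ self-adjoint and $M\1=0$. If $(Lf)_i=0$, then relaxing $\{i\}$ sends $f+c\1_{\{i\}}$ to $f$. Thus $\Phi(f)\le\Phi(f+c\1_{\{i\}})$ for all $c$, and $(Mf)_i=0$. It follows that $M=\operatorname{diag}(d)L$ for some function $d$. Now $0=\ip{\1}{Mf}=\ip{L^*d}f$ for all $f$, so $d$ is a nonzero constant and $L$ is self-adjoint.
\end{proof}

The two seminorms in \eqref{eq:two} are monotone on every chain, so we interpolate between them.

\begin{defn}
The \emph{energy} of $f$ is
\[
\V(f)=\int_0^\infty\Psi_\lambda(f)\,d\lambda,\qquad
\Psi_\lambda(f)=\min\{\|Lu\|_1:\ \|f-u\|_\infty\le\lambda\}.
\]
We write $\V^*$ for the same function with $L^*$ in place of $L$.
\end{defn}

This is \eqref{eq:intro} in terms of densities. The construction is an instance of real interpolation, with $\Psi_\lambda$ a best-approximation functional \cite{BL}. It is guided by the classical principle that a Hilbert space lies halfway between a space and its dual \cite{LP,Wat}. We shall need exact identities, and we get them from a decomposition into potentials. It is similar in spirit to the representation by nested stopping regions of Bank and El Karoui \cite{BK}.

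A \emph{layer decomposition} of $f$ is a representation
\begin{equation}\label{eq:layers}
f=c+\int_0^\infty\psi_s\,ds
\end{equation}
of the following kind. For $s$ in a bounded interval $[0,\ell)$, the function $\psi_s$ is the potential of a condenser $(X_s,Y_s)$, and both sets are nonincreasing in $s$. For $s\ge\ell$, both sets are empty and $\psi_s=\psi_s^*=0$. We put
\[
C_s=\|L\psi_s\|_1,\qquad f^\dagger=\int_0^\infty\psi^*_s\,ds .
\]

\begin{lemma}\label{lem:peel}
Every $f$ has a layer decomposition with $X_0=\{Lf>0\}$ and $Y_0=\{Lf<0\}$.
\end{lemma}

\begin{proof}
If $Lf=0$, then $f$ is constant. Otherwise both sets are nonempty, since $Lf$ has mean zero. Let $\psi$ be their potential. Wherever $L\psi\neq0$, the function $Lf$ is nonzero and has the same sign. Let $\delta>0$ be the minimum of $Lf/L\psi$ over these states. Then $L(f-\delta\psi)$ is nonnegative on $X_0$, nonpositive on $Y_0$, and supported on a proper subset of $X_0\cup Y_0$. Put $\psi_s=\psi$ for $s<\delta$, and continue with $f-\delta\psi$ by induction on the support.
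\end{proof}

\begin{lemma}\label{lem:formula}
For any layer decomposition of $f$, the numbers $C_s$ are nonincreasing, and
\begin{gather}
\V(f)=\int_0^\infty sC_s\,ds=\V^*(f^\dagger)=\tfrac12\ip{f^\dagger}{Lf},\label{eq:formula}\\
\V(g)\ge\ip{f^\dagger}{Lg}-\V(f)=\V(f)+\ip{L^*f^\dagger}{g-f}\qquad\text{for all }g.\label{eq:subgrad}
\end{gather}
\end{lemma}

\begin{proof}
If $s\ge\lambda$, then $\psi^*_\lambda$ equals the sign of $L\psi_s$ on the support of $L\psi_s$. If $s\le\lambda$, then $\psi_s$ equals the sign of $L^*\psi_\lambda^*$ on the support of $L^*\psi_\lambda^*$. With \eqref{eq:cap} this gives
\begin{equation}\label{eq:gram}
\ip{\psi^*_\lambda}{L\psi_s}=C_{\max(\lambda,s)} .
\end{equation}
The left side is at most $C_s$, so $C_s$ is nonincreasing.

If $\|g-u\|_\infty\le\lambda$, then $\|Lu\|_1\ge\ip{\psi_\lambda^*}{Lu}=\ip{\psi^*_\lambda}{Lg}-\ip{L^*\psi^*_\lambda}{g-u}$. Therefore
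\begin{equation}\label{eq:lower}
\Psi_\lambda(g)\ge\ip{\psi^*_\lambda}{Lg}-\lambda C_\lambda .
\end{equation}
For $g=f$ the right side is $\int_\lambda^\infty C_s\,ds$, by \eqref{eq:gram}. The function $u=c+\int_\lambda^\infty\psi_s\,ds$ is within $\lambda$ of $f$ and has $\|Lu\|_1\le\int_\lambda^\infty C_s\,ds$. So \eqref{eq:lower} is an equality for $g=f$.

Integrating over $\lambda$ gives $\V(f)=\int sC_s\,ds$. It also gives the inequality in \eqref{eq:subgrad}, with equality at $g=f$, that is, $\ip{f^\dagger}{Lf}=2\V(f)$. Finally, the integral defining $f^\dagger$ is a layer decomposition for $L^*$ with the same numbers $C_s$. Hence $\V^*(f^\dagger)=\int sC_s\,ds$.
\end{proof}

Unless another decomposition is specified, $f^\dagger$ refers to that of Lemma~\ref{lem:peel}. By \eqref{eq:subgrad}, $L^*f^\dagger$ is a subgradient of $\V$ at $f$. It vanishes wherever $Lf$ does.

\subsection{RLGL as exact block descent}

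\begin{theo}\label{thm:energy}
Let $P$ be irreducible.
\begin{enumerate}
\item[(i)] $\V$ is finite and convex, $\V(cf+b)=c^2\V(f)$ for $b,c\in\R$, and $\V$ vanishes only on the constants.
\item[(ii)] If $P$ is reversible, then $\V=\En$.
\item[(iii)] $\V(T_Bf)\le\V(f)$ for every block $B$.
\item[(iv)] If $Lf=0$ on $B$, then $f$ minimizes $\V$ among the functions that agree with it off $B$. In particular, if $B$ is independent and has no self-loops, then the RLGL update of $B$ is an exact minimization of $\V$ over the coordinates in $B$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Each $\Psi_\lambda$ is a partial minimum of a jointly convex function, so it is convex. Moreover $\Psi_\lambda(cf+b)=|c|\Psi_{\lambda/|c|}(f)$ for $c\ne0$. The other claims follow from \eqref{eq:formula}.

(ii) Here $\psi^*_s=\psi_s$, so $f^\dagger-f$ is constant. Apply \eqref{eq:formula}.

(iii) Let $u$ attain $\Psi_\lambda(f)$. By \eqref{eq:two}, $\|T_Bf-T_Bu\|_\infty\le\lambda$ and $\|LT_Bu\|_1\le\|Lu\|_1$. Thus $\Psi_\lambda(T_Bf)\le\Psi_\lambda(f)$.

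(iv) The function $L^*f^\dagger$ vanishes on $B$, so \eqref{eq:subgrad} gives $\V(g)\ge\V(f)$ whenever $g=f$ off $B$. If $P_{ij}=0$ for all $i,j\in B$, then $LT_Bf=0$ on $B$ for every $f$.
\end{proof}

\begin{remark}\label{rem:dirichlet}
Applying (iv) and \eqref{eq:formula} to $(1+\psi)/2$ gives a Dirichlet principle for every irreducible chain:
\[
\cp(X,Y)=\min\{2\V(f):\ f=1\text{ on }X,\ f=0\text{ on }Y\}.
\]
One convex functional serves all condensers. The minimum is attained at the hitting probability of $P^*$, or at that of $P$ if we use $\V^*$.
\end{remark}

\subsection{Time reversal and the size of the energy}

\begin{theo}\label{thm:dual}
For every irreducible $P$ and every $f$,
\begin{equation}\label{eq:dual}
\V(f)=\max_h\big\{\ip h{Lf}-\V^*(h)\big\}
\end{equation}
and
\begin{equation}\label{eq:PL}
\max\Big\{\frac\gamma8\Var f,\ \frac1{16}\|Lf\|_2^2\Big\}\le\V(f)\le
\min\Big\{4\Var f,\ \frac2\gamma\|Lf\|_2^2\Big\}.
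\end{equation}
\end{theo}

\begin{proof}
Given $h$, Lemma~\ref{lem:peel} for $L^*$ gives $h=c+\int\psi^*_s\,ds$. Apply Lemma~\ref{lem:formula} to the decomposition $g=\int\psi_s\,ds$, for which $g^\dagger=h-c$. We obtain $\V(f)\ge\ip h{Lf}-\V(g)$ and $\V(g)=\V^*(h)$. By \eqref{eq:formula}, equality holds for $h=f^\dagger$. This proves \eqref{eq:dual}.

For the upper bounds, assume that $\bar f=0$. The function $v=(f-\lambda)_+$ satisfies Kato's inequality $Lv\le\1_{\{f>\lambda\}}Lf$, because $P^*v\ge\max(P^*f-\lambda,0)$. Since $Lv$ has mean zero,
\[
\|Lv\|_1=2\|(Lv)_+\|_1\le2\ip{\1_{\{f>\lambda\}}}{|Lf|}.
\]
The choice $u=(f-\lambda)_+-(-f-\lambda)_+$ therefore gives $\Psi_\lambda(f)\le2\ip{\1_{\{|f|>\lambda\}}}{|Lf|}$. Integrating, we get $\V(f)\le2\|f\|_2\|Lf\|_2$. Both upper bounds follow from $\gamma\|f\|_2\le\|Lf\|_2\le2\|f\|_2$, and they hold for $\V^*$ as well.

For the lower bounds we use \eqref{eq:dual}. If $L^*h=\frac\gamma4(f-\bar f)$, then $\ip h{Lf}=\frac\gamma4\Var f$ and $\V^*(h)\le\frac\gamma8\Var f$. If $h=\frac18Lf$, then $\ip h{Lf}=\frac18\|Lf\|_2^2$ and $\V^*(h)\le\frac1{16}\|Lf\|_2^2$.
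\end{proof}

The bound $\V\le2|\tilde r|^2/\gamma$ replaces the Polyak--\L ojasiewicz inequality used in \cite{AGL}. Theorems~\ref{thm:energy} and~\ref{thm:dual} also show that $|\tilde r_t|^2\le32|\tilde r_0|^2/\gamma$ on every irreducible chain and under every schedule.

\section{Exponential Convergence on Chains with Two-Way Transitions}\label{sec:rate}

Exact coordinate minimization need not make progress on a nonsmooth function. On the directed triangle, for instance, $\V(f)=\frac16(\max f-\min f)^2$, and a schedule can keep this value fixed forever. To guarantee progress we must compare the subgradient $L^*f^\dagger$ with $Lf$. In each layer, these are the probabilities of the same event for $P$ and for $P^*$.

In this section we assume $a<1$, and we set
\begin{equation}\label{eq:K}
K=\exp\frac{4(\eta+2a)}{1-a}.
\end{equation}

\subsection{Forward and backward fluxes}

We connect the chain to its reversal through
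\[
P_z=\tfrac{1+z}2P^*+\tfrac{1-z}2P,\qquad L_z=I-P_z=L_0+zA,\qquad z\in[-1,1].
\]
All these chains have the same stationary distribution and the same support. Their flows $Q^z_{ij}=\pi_i(P_z)_{ij}$ satisfy $Q^z\ge(1-a)W$ entrywise.

The case $z=0$ of the next lemma is \cite[Lemma 2.5]{GL}; see \cite{HM} for monotonicity results of this kind. We include a short proof.

\begin{lemma}\label{lem:mono}
The capacity $c(z)$ of a condenser $(X,Y)$ for $P_z$ is at most $\cp(X,Y)$.
\end{lemma}

\begin{proof}
Let $U$ be the space of functions that vanish on $Y$ and are constant on $X$, with inner product $(f,g)=\ip f{L_0g}$. There are a skew operator $\mathsf A$ on $U$ and a vector $e\in U$ with $(f,\mathsf Ag)=\ip f{Ag}$ and $(f,e)=f(X)$. Let $h\in U$ satisfy $h(X)=1$ and $L_zh=0$ off $X\cup Y$. Then $\ip f{L_zh}=c(z)f(X)$ for $f\in U$, that is, $(I+z\mathsf A)h=c(z)e$. Hence
\[
1/c(z)=\big(e,(I+z\mathsf A)^{-1}e\big)=\big(e,(I-z^2\mathsf A^2)^{-1}e\big).
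\]
Since $-\mathsf A^2$ is positive semidefinite, this is nonincreasing in $z^2$.
\end{proof}

\begin{theo}\label{thm:flux}
Assume $a<1$. Let $X,Y$ be disjoint nonempty subsets of $S\subseteq[n]$, and let
\[
J=\sum_{i\in X}\pi_i\,\mathbb P_i(\text{the first return to $S$ lies in $Y$}).
\]
Let $J^*$ be the same quantity for $P^*$. Put $c_X=\cp(X,S\setminus X)$ and $c_Y=\cp(Y,S\setminus Y)$. Then $J,J^*\le\min(c_X,c_Y)$, and for every $M\ge2\sqrt{c_Xc_Y}$,
\[
\frac JM\ge\Big(\frac{J^*}M\Big)^K .
\]
\end{theo}

\begin{proof}
Let $J_z$ be the flux for $P_z$. Define $p$ and $q$ by
\[
p=\1_X,\quad q=\1_Y\quad\text{on }S,\qquad\qquad L_z^*p=0,\quad L_zq=0\quad\text{off }S .
\]
These are backward and forward committors, as in transition path theory \cite{MSV}. By the definitions and Lemma~\ref{lem:mono},
\begin{equation}\label{eq:bdry}
\begin{gathered}
-J_z=\ip{\1_X}{L_zq}=\ip p{L_zq}=\ip{\1_Y}{L_z^*p},\\
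\ip{\1_X}{L^*_zp}\le c_X,\qquad \ip{\1_Y}{L_zq}\le c_Y .
\end{gathered}
\end{equation}
The function $L_zq$ has mean zero and is nonpositive off $Y$, so $J_z\le c_Y$. Likewise $J_z\le c_X$. Since the supports agree, $J_z$ vanishes either for all $z$ or for none, and we may assume the latter.

The derivatives of $p$ and $q$ in $z$ vanish on $S$, so $J_z'=-\ip p{Aq}$. We shall prove that
\begin{equation}\label{eq:ode}
|J_z'|\le\frac{2(\eta+2a)}{1-a}\,J_z\log\frac M{J_z}.
\end{equation}
This bounds the derivative of $\log\log(M/J_z)$. Integration over $[-1,1]$ then gives $\log(M/J)\le K\log(M/J^*)$, which is the claim.

Fix $z$ and put $\varepsilon=J_z/c_Y$ and $\varepsilon'=J_z/c_X$. Define $R>0$ and $\Theta$ by
\[
u=p+\varepsilon=Re^{-\Theta},\qquad v=q+\varepsilon'=Re^{\Theta}.
\]
With $\vartheta_{ij}=\Theta_j-\Theta_i$ we have $u_iv_j=R_iR_je^{\vartheta_{ij}}$. Let
\[
H=\tfrac12\sum_{i,j}W_{ij}\big[(R_i-R_j)^2+2R_iR_j(\cosh\vartheta_{ij}-1)\big].
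\]

\emph{Step 1: $|J_z'|\le(\eta+2a)H$.} Since $N$ is antisymmetric with zero row sums,
\[
\ip p{Aq}=\ip u{Av}=\sum N_{ij}R_iR_j\sinh\vartheta_{ij}.
\]
If we replace $\sinh$ by $\sin$, the sum becomes $2\ip{R\cos\Theta}{A(R\sin\Theta)}$. By the definition of $\eta$, its modulus is at most
\[
2\eta\big(\En(R\cos\Theta)+\En(R\sin\Theta)\big)
=\frac\eta2\sum W_{ij}\big[(R_i-R_j)^2+2R_iR_j(1-\cos\vartheta_{ij})\big]\le\eta H,
\]
because $1-\cos\vartheta\le\cosh\vartheta-1$. For $\vartheta\ge0$ we also have $0\le\cosh\vartheta-\cos\vartheta\le2\sinh\vartheta$. Integrating this gives $|\sinh\vartheta-\sin\vartheta|\le2(\cosh\vartheta-1)$ for all $\vartheta$. As $|N_{ij}|\le aW_{ij}$, the replacement changes the sum by at most $2aH$.

\emph{Step 2: an entropy that dominates $H$.} Let
\[
D=\sum Q^z_{ij}\big[R_i^2+R_j^2+2(\vartheta_{ij}-1)u_iv_j\big].
\]
The bracket equals $(R_i-R_j)^2+2R_iR_j\big(1+(\vartheta_{ij}-1)e^{\vartheta_{ij}}\big)$, which is nonnegative. We bound $Q^z$ below by $(1-a)W$ and symmetrize in $i,j$. The even part of $1+(\vartheta-1)e^\vartheta$ is $1+\vartheta\sinh\vartheta-\cosh\vartheta$. By comparing power series, this is at least $\cosh\vartheta-1$. Hence $D\ge2(1-a)H$.

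\emph{Step 3: $D\le4J_z\log(M/J_z)$.} Both marginals of $Q^z$ are $\pi$, so
\[
D=2\ip u{L_zv}+\ip{2\Theta}{vP_z^*u-uP_zv}=-2J_z+\ip{2\Theta}{w},\qquad w=uL_zq-vL_z^*p .
\]
The function $w$ has mean zero and vanishes off $S$. By \eqref{eq:bdry},
\[
-\ip{\1_X}w\le(1+\varepsilon)J_z+\varepsilon'c_X=(2+\varepsilon)J_z,\qquad
\ip{\1_Y}w\le\varepsilon c_Y+(1+\varepsilon')J_z=(2+\varepsilon')J_z .
\]
The function $2\Theta-\log(\varepsilon'/\varepsilon)$ equals $-\log(1+1/\varepsilon)$ on $X$, equals $\log(1+1/\varepsilon')$ on $Y$, and vanishes on the rest of $S$. Using $y\log(1+1/y)\le1$ and $\varepsilon,\varepsilon'\le1$, we obtain
\[
D\le2J_z\log\Big[\Big(1+\frac1\varepsilon\Big)\Big(1+\frac1{\varepsilon'}\Big)\Big]
\le2J_z\log\frac{4c_Xc_Y}{J_z^2}\le4J_z\log\frac M{J_z}.
\]
The three steps together give \eqref{eq:ode}.
\end{proof}

\subsection{The decrease in one step}

We now sum Theorem~\ref{thm:flux} over the layers.

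\begin{lemma}\label{lem:grad}
Assume $a<1$. If $(Lf)_i>0$, then
\[
(L^*f^\dagger)_i\ge(Lf)_i\Big(\frac{\tilde r_i^2}{64\,\V(f)}\Big)^{K-1}.
\]
\end{lemma}

\begin{proof}
Write $\V=\V(f)$. The state $i$ belongs to no $Y_\lambda$. If $i\in X_\lambda$, let $J(\lambda)$ and $J^*(\lambda)$ be the fluxes of Theorem~\ref{thm:flux} for $X=\{i\}$, $Y=Y_\lambda$ and $S=X_\lambda\cup Y_\lambda$. Otherwise let both be zero. Then
\[
\pi_i(L\psi_\lambda)_i=2J^*(\lambda),\qquad \pi_i(L^*\psi^*_\lambda)_i=2J(\lambda).
\]
Clearly $c_X\le\pi_i$. Lemma~\ref{lem:formula} gives $\V\ge\lambda^2C_\lambda/2$, so $c_Y=C_\lambda/4\le\V/(2\lambda^2)$. We may therefore take $M=b/\lambda$, where $b=\sqrt{2\pi_i\V}$.

Substitute $\lambda=e^s\,\V/b$ and put $G(s)=\lambda J^*(\lambda)/b$. Theorem~\ref{thm:flux} gives $G(s)\le\frac12e^{-|s|}$, and
\[
\pi_i(Lf)_i=2b\int_\R G\,ds,\qquad \pi_i(L^*f^\dagger)_i\ge2b\int_\R G^K\,ds .
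\]
Since $\int G^{1/2}\le\sqrt8$, H\"older's inequality gives
\[
\Big(\int G\Big)^{2K-1}\le\Big(\int G^K\Big)\Big(\int G^{1/2}\Big)^{2K-2}\le8^{K-1}\int G^K .
\]
It remains to note that $(\int G)^2=r_i^2/(4b^2)=\tilde r_i^2/(8\V)$.
\end{proof}

\begin{theo}\label{thm:descent}
Let $P$ be irreducible with $a<1$, and let $K$ be given by \eqref{eq:K}. For every nonconstant $f$ and every independent block $B$,
\begin{equation}\label{eq:descent}
\V(f)-\V(T_Bf)\ge\sum_{i\in B}\frac{\tilde r_i^2}{2K}\Big(\frac{\tilde r_i^2}{64\,\V(f)}\Big)^{K-1}.
\end{equation}
In particular, a $\beta$-good step satisfies
\[
\V(f_{t+1})\le\big(1-\omega(\beta)\big)\V(f_t),\qquad
\omega(\beta)=\frac{\beta\gamma}{4K}\Big(\frac{\beta\gamma}{128}\Big)^{K-1}.
\]
If $\mathcal G(t)$ of the first $t$ steps are $\beta$-good, and the other steps update arbitrary blocks, then
\begin{equation}\label{eq:rate}
|\tilde r_t|^2\le\frac{32}\gamma\,e^{-\omega(\beta)\mathcal G(t)}\,|\tilde r_0|^2 .
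\end{equation}
\end{theo}

\begin{proof}
First let $B=\{i\}$ and $g=(Lf)_i$. We may assume $g>0$, since the case $g=0$ is trivial and $\V(-f)=\V(f)$. For $\theta\in[0,1]$ put $f^\theta=f-(1-\theta)g\1_{\{i\}}$, so that $f^0=T_Bf$ and $f^1=f$. We have
\[
(Lf^\theta)_i=g-(1-\theta)(1-P_{ii})g\ge\theta g .
\]
By convexity and Theorem~\ref{thm:energy}(iii), $\V(f^\theta)\le\V(f)$. By \eqref{eq:subgrad} and Lemma~\ref{lem:grad}, for almost every $\theta$,
\[
\frac d{d\theta}\V(f^\theta)=\pi_ig\,\big(L^*(f^\theta)^\dagger\big)_i
\ge\theta^{2K-1}\,\tilde r_i^2\Big(\frac{\tilde r_i^2}{64\,\V(f)}\Big)^{K-1}.
\]
Integrating over $\theta$ proves \eqref{eq:descent} for one coordinate.

An independent block can be updated one state at a time. Each of these updates leaves the residuals at the other states of the block unchanged and does not increase $\V$. Summing gives \eqref{eq:descent}.

A $\beta$-good step updates a state with $\tilde r_i^2\ge\beta\gamma\V(f)/2$, by \eqref{eq:PL}. This gives the contraction. Finally, \eqref{eq:rate} follows from Theorem~\ref{thm:energy}(iii) and \eqref{eq:PL}.
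\end{proof}

\begin{remark}
For a reversible chain $K=1$, and the right side of \eqref{eq:descent} is $\frac12\sum_{i\in B}\tilde r_i^2$. This is the exact decrease found in \cite{AGL} for loopless blocks. Theorem~\ref{thm:descent} does not contain their nearly reversible theorem, because a nearly reversible chain may have one-way edges of very small weight.
\end{remark}

\section{Heuristics and Sharpness}\label{sec:examples}

\subsection{Gauss--Southwell--Dirichlet and random rules}

The \texttt{GSD} rule of \cite{AGL} selects a state that maximizes $|r_i|/\sqrt{\pi_i}$. The \texttt{LocalGSD} rule selects the states that maximize this score in their neighborhoods. We break its ties by a fixed order, so that the block is independent and contains a global maximizer. In practice $\pi$ is replaced by $x_t$. The \texttt{-deg} variants also divide the score by the square root of the out-degree. Let $|E|$ be the sum of the out-degrees.

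\begin{corollary}\label{cor:rules}
Let $P$ be irreducible with $a<1$.
\begin{enumerate}
\item[(i)] Each step of \texttt{GSD} or \texttt{LocalGSD} multiplies $\V$ by at most $1-\omega(1/n)$. The uniformly random rule does the same in expectation.
\item[(ii)] Let $x_0>0$ and $\chi=\max f_0/\min f_0$. If $\pi$ is replaced by $x_t$, the factor is at most $1-\omega(1/(\chi n))$. For the \texttt{-deg} variants it is at most $1-\omega(1/(\chi|E|))$.
\item[(iii)] If $\eta+a\le1/\log(128/(\beta\gamma))$, then $\omega(\beta)\ge c\beta\gamma\ge c\beta\mu$, for an absolute constant $c>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The greedy steps are $1/n$-good. For the random rule, $\tilde r_i^2/|\tilde r|^2$ has mean $1/n$, and $\omega$ is convex.

(ii) The matrices $T_B$ are stochastic, so $\min f_0\le f_t\le\max f_0$. A state with the largest score thus has $\tilde r_i^2\ge\tilde r_j^2/\chi$ for all $j$. In the \texttt{-deg} variants it has $\tilde r_i^2/d_i\ge\tilde r_j^2/(\chi d_j)$, where $d_j\ge1$ is the out-degree. Solve for $\tilde r_j^2$ and sum over $j$.

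(iii) Since $\beta\gamma\le2$, we have $\eta+a\le1/4$. Hence $K-1\le C(\eta+a)$ for an absolute constant $C$, and $(\beta\gamma/128)^{K-1}\ge e^{-C}$.
\end{proof}

Part (iii) gives the order of the reversible rate under a logarithmic smallness condition. As an example, take the cycle with $P_{i,i\pm1}=(1\pm a)/2$. Here $\mu\asymp n^{-2}$ and $\eta=a\cot(\pi/n)$. Near reversibility requires $a=O(n^{-3})$. Part (iii), with $\beta=1/n$, allows $a$ of order $1/(n\log n)$. The bound in (i) remains polynomial in $n$ for $a=O(1/n)$.

\subsection{Lower bounds}

One might suspect that the power $K>1$ is an artifact of the proof. The next result shows that it is a property of the algorithm.

\begin{prop}\label{prop:sharp}
There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/4$, and let $m$ be a positive multiple of $4$. There are a chain on $m+1$ states with
\[
\eta\le2\varepsilon,\qquad a\le3\varepsilon,\qquad\gamma\ge cm^{-1/2},
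\]
a positive nonstationary starting vector, and a finite schedule of length $T$ that contains $m/4$ steps that are $\beta$-good with $\beta=cm^{\varepsilon-1/2}$, such that
\[
|\tilde r_T|\ge\tfrac12|\tilde r_0|\qquad\text{and}\qquad\V(f_T)\ge c\,\V(f_0).
\]
\end{prop}

Here $\beta\gamma\ge c^2m^{\varepsilon-1}$. Suppose that \eqref{eq:rate} holds on all these chains with $\omega(\beta)$ replaced by a positive multiple of $(\beta\gamma)^{K'}$. Letting $m\to\infty$ gives $K'\ge1/(1-\varepsilon)$. Together with \eqref{eq:K}, this shows that the best exponent for chains with $\eta,a\le\delta$ is $1+\Theta(\delta)$ as $\delta\to0$.

Moreover, one of the good steps removes only a fraction $O(1/m)=O(m^{-\varepsilon}\beta\gamma)$ of $\V$. This is $o(\beta\gamma)$ as soon as $\varepsilon\log m\to\infty$. So the logarithmic threshold in Corollary~\ref{cor:rules}(iii) has the right order for a one-step contraction of $\V$.

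Finally, both measures of irreversibility are needed.

\begin{prop}\label{prop:both}
\begin{enumerate}
\item[(i)] There are irreducible chains with arbitrarily small $\eta$ on which \texttt{GSD}, with the exact $\pi$ and suitable tie-breaking, fails to converge from some positive start.
\item[(ii)] Let $0<a<1$ and $n=2m+1\ge3$. On the cycle with $P_{i,i\pm1}=(1\pm a)/2$ there are a nonstationary start and a finite schedule with $\lfloor e^{2am}/4\rfloor$ steps that are $1/3$-good, after which $|\tilde r_T|\ge\frac12|\tilde r_0|$.
\end{enumerate}
\end{prop}

\section{Conclusion and Further Research}

The energy interpretation of RLGL needs no assumption beyond irreducibility, once the Dirichlet energy is extended by \eqref{eq:intro}. Irreversibility affects the amount of progress in a step. On chains with two-way transitions, the guaranteed progress is a power of $\beta\gamma$, with an exponent that depends only on $\eta$ and $a$.

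We have determined the order of $K-1$ only when these parameters are small. The exponential dependence in \eqref{eq:K} may be far from optimal when they are large. Our lower bounds in Propositions~\ref{prop:sharp} and~\ref{prop:both}(ii) use many steps that are not good, so they leave open a better rate for purely greedy rules. For chains with one-way edges we have proved monotonicity and exact minimization, but no rate. Proposition~\ref{prop:both}(i) shows that a rate for such chains needs some other assumption.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Below, $c$ and $C$ are positive absolute constants that may change from line to line.

\emph{The chain.} Let $\sigma=\frac14+\frac\varepsilon2$ and $\tau=\frac14-\frac\varepsilon2$. We use the Fisher--Hartwig symbol, whose Fourier expansion on the unit circle is classical \cite{BS}:
\[
F(\zeta)=(1-\zeta)^\sigma(1-1/\zeta)^\tau=\sum_{d\in\Z}F_d\,\zeta^d,\qquad
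F_d=\frac{(-1)^d\,\Gamma(\sigma+\tau+1)}{\Gamma(\sigma-d+1)\Gamma(\tau+d+1)} .
\]
For $d\ne0$ put $\nu_d=-F_d/F_0$. By the reflection formula, for $d\ge1$,
\[
-F_d=\Gamma(3/2)\,\frac{\sin\pi\sigma}\pi\,\frac{\Gamma(d-\sigma)}{\Gamma(d+\tau+1)},
\]
and $-F_{-d}$ is obtained by exchanging $\sigma$ and $\tau$. Thus $c|d|^{-3/2}\le\nu_d\le C|d|^{-3/2}$. Also $\sum_{d\ne0}\nu_d=1$, because $F(1)=0$.

The ratio $\nu_d/\nu_{-d}$ equals $\frac{\sigma(\sigma+1)}{\tau(\tau+1)}$ at $d=1$. From $d$ to $d+1$ it is multiplied by $\frac{d(d+1)-\sigma(\sigma+1)}{d(d+1)-\tau(\tau+1)}<1$, and its limit is $\sin\pi\sigma/\sin\pi\tau>1$. Hence
\[
\frac{|\nu_d-\nu_{-d}|}{\nu_d+\nu_{-d}}\le\frac{\sigma(\sigma+1)-\tau(\tau+1)}{\sigma(\sigma+1)+\tau(\tau+1)}\le3\varepsilon .
\]

The states are the sites $\Omega=\{0,\dots,m-1\}$ and a hub $o$. For distinct sites $i,j$ put
\[
Q_{ij}=\frac{\nu_{j-i}}{2m},\qquad
Q_{io}=\sum_{l\in\Z\setminus\Omega}\frac{\nu_{l-i}}{2m},\qquad
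Q_{oi}=\sum_{l\in\Z\setminus\Omega}\frac{\nu_{i-l}}{2m}.
\]
Every site has inflow and outflow $1/(2m)$. Add a loop at $o$ that brings its flow to $1/2$. This defines an irreducible chain with $\pi_i=1/(2m)$, $\pi_o=1/2$ and $a\le3\varepsilon$.

To bound $\eta$, we may assume that $f$ and $g$ vanish at $o$, and extend them by zero to $\Z$. Then $\ip f{L^*g}=(2mF_0)^{-1}\sum F_{j-i}f_ig_j$. Since $|\arg F|\le\pi\varepsilon/2$ on the circle, Parseval's identity and Cauchy--Schwarz give $\eta\le\tan(\pi\varepsilon/2)\le2\varepsilon$.

The bounds on $\nu_d$ give $Q_{io}\ge cm^{-1/2}\pi_i$ and $\sum_{i\in\Omega}Q_{io}\le Cm^{-1/2}$. Since $\Var f\le\sum_i\pi_i(f_i-f_o)^2$, the first of these yields $\gamma\ge\mu\ge cm^{-1/2}$.

\emph{Relaxing an interval.} Choose $x_0$ with residual $1$ at every site and $-m$ at $o$. Adding a multiple of $\pi$ makes $x_0$ positive. We claim that relaxing $\{0,\dots,k\}$ adds to $x_0$ the vector
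\[
v_k(i)=\binom{i+\sigma}i\binom{k-i+\tau}{k-i},\qquad0\le i\le k .
\]
Explicit inversion of these Toeplitz matrices is known \cite{BS}; we verify the case that we need. The residual of $x_0+v_k$ at a site $j$ is $1-F_0^{-1}\sum_iF_{j-i}v_k(i)$. For $0<w<1$ and $j\ge0$,
\begin{align*}
\sum_{k\ge0}w^k\sum_iF_{j-i}v_k(i)
&=\oint\frac{F(\zeta)\,\zeta^{-j}}{(1-w\zeta)^{\sigma+1}(1-w)^{\tau+1}}\,\frac{d\zeta}{2\pi\im\zeta}\\
&=\frac1{1-w}\oint F(\xi)\Big(w+\frac{1-w}\xi\Big)^{j}\frac{d\xi}{2\pi\im\xi},
\end{align*}
where we substituted $\xi=(1-w)\zeta/(1-w\zeta)$. The new contour is a circle through $1$ that surrounds $[0,1)$. It can be deformed to the unit circle, because $F$ is analytic off $[0,\infty)$ and tends to $0$ at $1$. The last integral is then a polynomial in $w$ of degree at most $j$, with value $F_0$ at $w=1$. So the coefficient of $w^k$ in the whole expression is $F_0$ for $k\ge j$. The residual therefore vanishes on $\{0,\dots,k\}$, which proves the claim.

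At a site $k+j$ with $j\ge1$, the residual is
\[
1+\sum_{d=0}^k\nu_{j+d}\,v_k(k-d)\le1+Cm^\sigma\sum_{d\ge0}(j+d)^{\tau-3/2}\le C(m/j)^\sigma .
\]
Since $2\sigma\le3/4$ and the residuals sum to zero, $|\tilde r|^2\le Cm^2$. On the other hand, the term $d=0$ gives $r_{k+1}\ge c(k+1)^\sigma$. For $m/4\le k+1<m/2$ we therefore have
\[
\tilde r_{k+1}^2/|\tilde r|^2\ge cm^{2\sigma-1}=cm^{\varepsilon-1/2}.
\]

\emph{The schedule.} For each of these $k$, in increasing order, update the block $\{0,\dots,k\}$ many times, and then update the site $k+1$. The result of relaxing a block depends only on the values outside it, and these are still those of $x_0$. So enough repetitions make each of the $m/4$ single-site steps $\beta$-good, after we halve $c$.

The residuals at the sites stay nonnegative. The sites $i\ge m/2$ are never updated, so their residuals stay at least $1$. Hence $|\tilde r_T|^2\ge m^2=\frac14|\tilde r_0|^2$, and $|\ip{\1_\Omega}{Lf_T}|\ge m/2$. By Remark~\ref{rem:dirichlet}, $\V^*(\1_\Omega)=\frac12\sum_{i\in\Omega}Q_{io}\le Cm^{-1/2}$. Optimizing \eqref{eq:dual} over the multiples of $\1_\Omega$ gives $\V(f_T)\ge cm^{5/2}$. Finally, \eqref{eq:PL} gives $\V(f_0)\le8m^2/\gamma\le Cm^{5/2}$.
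\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
(i) Consider any irreducible random walk on $\Z_n$, $n=2m+1$, with jumps in $\{1,\dots,m\}$. For $f=\1_{\{1,\dots,m\}}$ we have $|Lf|\le1$ and $(Lf)_{m+1}=-1$. So \texttt{GSD} may update $m+1$. The result is $\1_{\{1,\dots,m+1\}}$, which is a rotation of $1-f$. This can be repeated forever without changing $|\tilde r|$. Adding a constant to $f$ makes the start positive.

It remains to choose the jumps so that $\eta$ is small. Fix $0<\varepsilon\le1/2$ and an integer $h$ with $(1-\varepsilon)^{h-1}\le\varepsilon$. Put $w_j=\varepsilon(1-\varepsilon)^{j-1}$ for $1\le j<h$, and $w_h=(1-\varepsilon)^{h-1}$. Let $m=\Lambda^h$ for an integer $\Lambda\ge2$. With probability $w_j$, the jump is uniform on $\{m-\Lambda^j+1,\dots,m\}$.

The matrix $P$ is circulant. Up to conjugation, its nontrivial eigenvalues are
\[
z_k=(-1)^k\sum_{j=1}^hw_jg_j,\qquad
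g_j=\frac{1-e^{-\im\phi\Lambda^j}}{2\im\Lambda^j\sin(\phi/2)},\qquad
\phi=\frac{2\pi k}n,\quad1\le k\le m,
\]
where $|g_j|\le1$. Moreover $\eta=\max_k|\operatorname{Im}z_k|/(1-\operatorname{Re}z_k)$.

Let $\Lambda\to\infty$, with $k$ a maximizer. Pass to a subsequence along which each $g_j$ converges and each $\phi\Lambda^j$ converges in $[0,\infty]$. Let $z$ be the limit of $z_k$. If all the limits of $\phi\Lambda^j$ are infinite, then $z=0$. Otherwise let $j$ be the largest index with a finite limit. Then $g_l\to1$ for $l<j$ and $g_l\to0$ for $l>j$.

If $j<h$, then $|\operatorname{Im}z|\le w_j$ and $1-\operatorname{Re}z\ge(1-\varepsilon)^j$, so their ratio is at most $2\varepsilon$. If $j=h$, then $k$ is eventually constant and $\phi m\to\pi k$. For even $k$ we get $g_h\to0$, so $z=1-w_h$ is real and less than $1$. For odd $k$ we get $|\operatorname{Im}z|\le w_h\le\varepsilon$ and $\operatorname{Re}z\le2w_h-1\le0$. In every case the limit of $\eta$ is at most $2\varepsilon$.

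(ii) Let $e_j$ be the unit row vectors, with indices modulo $n$. Suppose that the residual is $b(e_j-e_{j-m})$ with $b\ne0$. The update of $j$ is $1/2$-good. After it, relax $\{j-m+1,\dots,j\}$. The amount $b$ is carried to $j+1$ or to $j-m$. By the gambler's ruin bound, the fraction that reaches $j-m$ is at most $\big(\frac{1-a}{1+a}\big)^m\le e^{-2am}$.

The new residual is $b'(e_{j'}-e_{j'-m})$, with $j'=j+m+1$ and $|b'|\ge(1-e^{-2am})|b|$. After $\lfloor e^{2am}/4\rfloor$ such rounds, at least $3/4$ of the initial amplitude remains. By continuity, each relaxation can be replaced by sufficiently many block updates, so that the single-site steps are $1/3$-good and $|\tilde r_T|\ge\frac12|\tilde r_0|$.
\end{proof}

\end{document}
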